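# Extrapolation Does Not Improve the Optimal Exponent of Gradient Descent for Non-Convex or Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient and optimistic methods are often reported to be faster than gradient descent (GD). We determine their best worst-case exponent over all predetermined schedules. A method may take any nonnegative steps and extrapolate by any nonnegative amounts along a fixed number of recent gradients. Let $p=\log_2(1+\sqrt2)$. On $L$-smooth, $\mu$-weakly convex functions with initial gap $\Delta\ge\epsilon^2/\mu$, finding an $\epsilon$-stationary point requires $L^{1/p}\mu^{1-1/p}\Delta/\epsilon^2$ gradients, up to an arbitrarily small loss in the exponent. GD attains this complexity with no extrapolation. The analogous statement holds for smooth convex minimization.

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}f(x),$$
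where $f$ is smooth and possibly **non-convex**. Gradient descent with extrapolation (GDE) evaluates the gradient at a point ahead of the current iterate. Xu, Yuan, Yang, Jin and Yang (2019) proved an $O(1/\epsilon^2)$ complexity for GDE. Their bound contains an extra negative term, which they offered as evidence that extrapolation accelerates GD. Settling this question requires a comparison between the best schedule with extrapolation and the best schedule without it.

Under smoothness alone, no method improves on the order of GD (Carmon et al., 2020). Acceleration becomes possible when the negative curvature is bounded by some $\mu\ll L$. Momentum-based methods then replace $L$ in the complexity by $\sqrt{L\mu}$, up to logarithms (Carmon et al., 2018). We ask what extrapolation achieves in this regime. Our contributions are the following.

- We prove a lower bound with the silver exponent $p=\log_2(1+\sqrt2)$ for GDE with arbitrary nonnegative step sizes and extrapolation lengths, using any fixed number of past gradients (Theorem 2). It covers both non-convex and convex objectives. To our knowledge, such a bound was previously available only for GD itself.
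- We show that GD attains the non-convex bound (Theorem 7). Hence extrapolation gives no polynomial speed-up.

The difficulty is that an extrapolated query can lie arbitrarily far ahead of the iterates. It can then reach parts of a hard function that were meant to be met later. We deal with this by reading a convergence proof as a Markov chain, and showing that distant queries have negligible capacity for that chain.

## 2 Related Work

The extragradient method is due to Korpelevich (1976), and its single-call form to Popov (1980). Hsieh et al. (2020) studied extrapolations longer than the update. Wu, Zheng, Cai and Luo (2026) accelerated extragradient on biaffine min-max problems through step-size schedules.

For smooth convex minimization, Altschuler and Parrilo (2025) showed that a schedule gives GD the rate $O(n^{-p})$. Grimmer, Shu and Wang (2025) and Zhang and Jiang (2024) gave rules for joining schedules, which our upper bound adapts. Ma and Chen (2026) and Jung, Cho and Yun (2026) proved lower bounds for GD by selecting long steps as checkpoints. Ye and Liu (2026) reached the exponent $p$ by bending the trajectory between checkpoints. Jeong and Hong (2026) obtained the sharp order for all real step sizes. These lower bounds concern methods that query the current iterate. Our Lemmas 1 and 5 are versions of the checkpoint and bending arguments.

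We use the performance estimation duality of Drori and Teboulle (2014) and Taylor, Hendrickx and Glineur (2017). The M-matrix structure of dual certificates also appears in Shu and Wang (2026). The capacity argument in Section 4.4 is the main new ingredient.

## 3 Preliminaries

**Assumption 1.**

1. $\nabla f$ is $L$-Lipschitz.
2. $f+\frac\mu2\|\cdot\|^2$ is convex, where $0\le\mu\le L$.
3. $f(x_0)-\inf f\le\Delta$.

**Remark.** The case $\mu=L$ is the general smooth problem. We write $\kappa=L/\mu\in[1,\infty]$. All guarantees are required to hold in every dimension.

A point $x$ is *$\epsilon$-stationary* if $\|\nabla f(x)\|\le\epsilon$. A *gap* of a compact set $\mathcal S\subset\mathbb R$ is a bounded component of its complement.

The next lemma follows the recursion of Jung, Cho and Yun (2026). We prove the form that we need.

**Lemma 1.** Let $\chi\ge1$ and $1/\nu=\log_2(1+\sqrt{1+\chi})$. Take a list $a_0,b_1,a_1,\dots,b_K,a_K$ with $a_j>0$ and $b_j\ge0$. Deleting the $b_j$ with $j\in S$ leaves runs with sums $s_0,\dots,s_{|S|}$. Put
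$$U(S)=\chi^{|S|}\prod_i s_i\Big/\prod_{j\in S}b_j .$$
Then $\min_SU(S)\le(\sum_ja_j^\nu)^{1/\nu}$.

*Proof.* We use induction on $K$; the case $K=0$ is trivial. The minimum is continuous in $b$. It tends to zero as $b$ becomes unbounded, as one sees by selecting the diverging entries along a subsequence. So we may assume that $b$ maximizes it. If some $b_j=0$, merge its neighbors and use induction. Assume then that all $b_j>0$.

Inserting $j$ into $S$ multiplies $U$ by $\chi lr/(b_j(l+b_j+r))$, where $l,r$ are the two new run sums. This factor increases strictly in $l$ and $r$. Thus $\log U$ is submodular, strictly so on disjoint nonempty sets. Consequently the minimizers are closed under intersection, and any two nonempty minimizers meet.

If an index belonged to every minimizer, decreasing its $b_j$ would raise the minimum. Hence $\emptyset$ is a minimizer. It is not the only one, since otherwise we could increase some $b_j$. So there is a smallest nonempty minimizer. If it had two elements, we could increase their sum and decrease their product, again raising the minimum. It is therefore a singleton $\{j\}$, and
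$$U_{\min}=l+b_j+r=\chi lr/b_j .$$
Here $l$ and $r$ equal the minima for the two sublists.

By induction it suffices to prove $x^\nu+y^\nu\ge1$ for $x=l/U_{\min}$ and $y=r/U_{\min}$. These satisfy $x+y+\chi xy=1$. Along this curve, equality holds at $x=0$ and at $x=y$. The derivative of $x^\nu+y^\nu$ has the sign of
$$H=\log\frac{x^{\nu-1}(1+\chi x)}{y^{\nu-1}(1+\chi y)},\qquad\text{where}\quad(1+\chi x)H'=2\chi\nu-(1-\nu)\Big(\frac1x+\frac1y\Big).$$
The last expression increases while $x<y$, and $H$ runs from $+\infty$ to $0$. Thus $x^\nu+y^\nu$ first increases and then decreases between the two equality points. Symmetry completes the proof. ∎

## 4 Main Results

We first state the lower bound. Sections 4.2–4.4 prove it, and Section 4.5 gives the matching GD schedule.

### 4.1 Gradient Descent with Arbitrary Extrapolation

> **Algorithm 1: GDE($m$).** Fix in advance numbers $\eta_t\ge0$ and $\alpha_{tj}\ge-\eta_j$. Set $z_0=x_0$. For $t=0,\dots,n-1$:
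> $$x_t=z_t-\sum_{j=\max(0,t-m)}^{t-1}\alpha_{tj}g_j,\qquad g_t=\nabla f(x_t),\qquad z_{t+1}=z_t-\eta_tg_t .$$

The case $m=1$ contains the GDE of Xu et al. and Popov's optimistic method. It also contains extragradient, by taking $\eta_t=\alpha_{t,t-1}=0$ for even $t$. There is no upper bound on any coefficient.

**Theorem 2.** For every $m\ge1$ and $\delta\in(0,1)$ there is $c>0$ with the following properties.

**(a)** Let $N=L\Delta/\epsilon^2\ge1$. If GDE($m$) queries an $\epsilon$-stationary point on every instance satisfying Assumption 1, then
$$n\ge c\,T_*^{1-\delta},\qquad T_*:=\max\{N^{1/p},\;N\kappa^{1/p-1}\}.$$

**(b)** Let $N=LR^2/\epsilon\ge1$. If GDE($m$) achieves $\min_tf(x_t)-\min f\le\epsilon$ on every convex $L$-smooth function with a minimizer within distance $R$ of $x_0$, then $n\ge cN^{(1-\delta)/p}$.

**Remark.** For $\epsilon^2\le\mu\Delta$ we have $T_*=L^{1/p}\mu^{1-1/p}\Delta/\epsilon^2$, with $1/p\approx0.786$. GD matches (a) by Theorem 7, and (b) by Altschuler and Parrilo (2025). Exact gradients are a special case of stochastic ones, so the lower bound also applies to the stochastic version of Algorithm 1.

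From now on we scale to $L=1$. Write
$$x_t-g_t=x_0-\sum_{j\le t}A_{tj}g_j .$$
We use only that $A$ is lower triangular and
$$A\ge0\text{ entrywise},\qquad A_{tt}=1,\qquad A_{tj}=\eta_j\ \text{ for }j<t-m.\tag{1}$$

### 4.2 Convergence Proofs as Markov Chains

Add a state $*$ to the times $0,\dots,n-1$. Given rates $\lambda_{ji}\ge0$, define the $n\times n$ matrix $\Lambda$ by
$$(\Lambda Y)_j=\sum_i\lambda_{ji}(Y_j-Y_i),\qquad Y_*=0 .$$

**Lemma 3.** Under either hypothesis of Theorem 2, with $\mu=0$ in (b), there are rates such that all $\lambda_{j*}>0$,
$$\sum_j\lambda_{j*}=1,\qquad\Lambda^\top\mathbf 1\ge0,\qquad\mathbf 1^\top\Lambda A\mathbf 1\ge N/9,$$
and, for every $u\in\mathbb R^n$ and $Y=Au$,
$$u^\top\Lambda Au\ge\frac\mu4\sum_{j,i}\lambda_{ji}(Y_j-Y_i)^2.\tag{2}$$

*Proof.* For (a), put $y_t=x_0-(Ag)_t$, $y_*=x_0$ and $\phi_*=\Delta$. Maximize $\zeta\ge0$ over the Gram matrix of the $g_j$ and numbers $\phi_j\ge0$, subject to $\|g_j\|^2\ge\zeta$ and
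$$\phi_i\ge\phi_j+\langle g_j,y_i-y_j\rangle-\tfrac\mu4\|y_i-y_j\|^2\qquad(j\ne*).\tag{3}$$

Given a feasible point, let $\phi(y)$ be the maximum of zero and the right sides of (3), with $y$ in place of $y_i$. This function is $\mu/2$-weakly convex. Its Moreau envelope
$$f(x)=\min_y\{\phi(y)+\tfrac12\|x-y\|^2\}$$
is nonnegative, $1$-smooth and $\mu$-weakly convex, and $\nabla f(y_j+g_j)=g_j$. Moreover $f(x_0)=\phi_0+\frac12\|g_0\|^2\le\Delta$. The guarantee therefore gives $\zeta\le\epsilon^2$.

This representation also bounds the gradients, and hence all variables. The feasible set is nonempty and compact, so there is no duality gap (Rockafellar, 1970, Theorem 30.4). Choose multipliers with dual value at most $2\epsilon^2$, and let $\lambda_{ji}$ be those of (3).

The coefficients of the $\phi_j$ in the Lagrangian give $\Lambda^\top\mathbf 1\ge0$. Its quadratic part gives (2), with an additional term $\sum_j\beta_ju_j^2$ on the right, where $\beta_j\ge0$ and $\sum_j\beta_j\ge1$. The dual value is $F\Delta$, where $F=\sum_j\lambda_{j*}$. We have $F>0$, since otherwise $\Lambda^\top\mathbf 1=0$. Thus $\mathbf 1^\top\Lambda A\mathbf 1/F\ge N/2$.

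For (b), use (3) with $\phi_*=0$, $y_*=x_0-\xi$ and $\|\xi\|\le R$, and maximize $\zeta\ge0$ subject to $\phi_j\ge\zeta$. The same argument gives $\Lambda^\top\mathbf 1\ge0$, $F\ge1$, and a multiplier $\beta\le2\epsilon/R^2$ such that
$$u^\top\Lambda Au\ge\xi\sum_j\lambda_{j*}u_j-\beta\xi^2\qquad(u\in\mathbb R^n,\ \xi\in\mathbb R).$$
Hence (2) holds and $\mathbf 1^\top\Lambda A\mathbf 1/F\ge N/8$.

Finally, add small positive numbers $\gamma_0\gg\gamma_1\gg\cdots$ to the $\lambda_{j*}$. Since $A$ is unit lower triangular, they can be chosen so that $\sum_j\gamma_j(u_jY_j-\frac\mu4Y_j^2)$ is positive definite in $u$. This preserves (2). Then normalize the rates. ∎

Put $B(u,v)=u^\top\Lambda Av$ and $\|u\|_B^2=B(u,u)$. By (2), this is a seminorm, and
$$B(u,v)+B(v,u)\le2\|u\|_B\|v\|_B.\tag{4}$$

**Potentials.** Consider the chain that jumps from $j$ to $i$ at rate $\lambda_{ji}$. Let $J$ be an interval of times beginning at $\tau$, and let $w\ge0$ be a measure on $J$ of mass $|w|$. Its *potential* $u$ is the occupation measure of the chain started from $w$ and killed on leaving $\{\tau,\dots,n-1\}$. Equivalently, $u$ vanishes before $\tau$, and $(\Lambda^\top u)_t=w_t$ for $t\ge\tau$.

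Call $w$ *admissible on $J$* if $u\le1$. Its restriction to a subset or a subinterval is again admissible. So is the distribution on $J$ of the chain at a stopping time. Each of these operations decreases the occupation measure.

For $X\subset J$, the *equilibrium potential* equals $1$ on $X$, vanishes before $\tau$, and satisfies $(\Lambda^\top u)_t=0$ elsewhere. Since $\Lambda^\top\mathbf 1\ge0$, the maximum principle shows that it is the largest potential of an admissible measure on $X$. Denote the mass of that measure by $\operatorname{cap}_JX$. Mass is monotone in the potential, because
$$|w|=\sum_{t\ge\tau}u_t\Big(\lambda_{t*}+\sum_{i<\tau}\lambda_{ti}\Big).$$
Thus every admissible measure gives $X$ mass at most $\operatorname{cap}_JX$.

If $u$ is the potential of $w$, and $v\ge0$ vanishes before $\tau$, then (1) and (4) give
$$B(u,v)=w^\top Av\ge0,\qquad B(v,u)\le2\|u\|_B\|v\|_B.\tag{5}$$

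Define $M(k)$ as the supremum of $\|u\|_B^2/|w|$ over nonzero admissible measures on intervals with at most $k$ elements. Suppose that $M(|J|)\le\sigma$, that $w,w'$ are admissible on $J$, and that $u$ is the potential of $w$. Then
$$w'^\top Au\le2\sigma\sqrt{|w||w'|}.\tag{6}$$
For subsets of $J$ and $a>0$ we obtain
$$\operatorname{cap}_J\{Au\ge a\}\le\frac{4\sigma^2|w|}{a^2},\qquad\operatorname{cap}_J\{u\ge a\}\le\frac{|w|}a.\tag{7}$$
The first bound follows from (6). The second follows by comparing the equilibrium potential with $u/a$. Applying the first to the equilibrium potential of $X$ gives
$$\operatorname{cap}_J\{t:A_{ti}\ge a\text{ for some }i\in X\}\le\frac{4\sigma^2}{a^2}\operatorname{cap}_JX.\tag{8}$$

**Records and segments.** The successive strict minima of the chain form its *record chain*. Let $o_t$ be the occupation measure of the chain from $t$ until it goes below $t$ or reaches $*$. By the strong Markov property, a potential equals $\sum_{t\in J}\omega_to_t$, where $\omega_t\le|w|$ is the mass of paths with a record at $t$. For admissible $w$,
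$$\|\omega_to_t\|_B^2=\omega_t^2o_t(t)\le|w|.$$
Hence $M(k)\le k^2$.

Start the record chain from an admissible $w$, and stop it when it is first outside a set $X\subset J$. The sum $V=\sum_t\omega_to_t$, counting only records before stopping, is a *segment in $X$* of mass $|w|$. With $\mathbb E$ denoting integration over paths of total mass $|w|$, every vector $Y$ satisfies
$$V^\top\Lambda Y=\mathbb E[Y_{\rm start}-Y_{\rm stop}].\tag{9}$$
We have $0\le V\le u$, so $\|V\|_B^2\le w^\top AV\le\|u\|_B^2$. The terms of $V$ with $t$ in a subinterval form a segment on that subinterval, of no larger mass.

The key estimate is the following.

**Proposition 4.** For $m\ge1$ and $1<q\le2$ there is $Q=Q(m,q)$ with the following property. If $k$ maximizes $M(k)/k^q$ over $1\le k\le n$, then $M(k)\le Q\kappa$. If also $q>p$, then $M(k)\le Q$.

*Proof of Theorem 2.* Fix a small $\theta>0$. Taking $q=p+\theta$ gives $M(k)\le Qk^{p+\theta}$ for all $k$. At a maximizer for $q=1+\theta$, we therefore have
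$$\frac{M(k)}{k^{1+\theta}}\le C\,\frac{\min\{\kappa,k^{p+\theta}\}}k\le C\kappa^{1-1/(p+\theta)}.$$
The vector $\mathbf 1$ is a potential of mass one. Lemma 3 now gives
$$N/9\le M(n)\le C\min\{n^{p+\theta},\ \kappa^{1-1/(p+\theta)}n^{1+\theta}\}.$$
Use the first bound when $N\le\kappa$ and the second otherwise, with $\theta$ sufficiently small in terms of $\delta$. ∎

### 4.3 A Hard Function

The next lemma concerns an idealized GD whose cumulative step sizes form a set $\mathcal S$. Its individual steps are the gaps of $\mathcal S$.

**Lemma 5.** Let $\mathcal S\subset[0,Z]$ be a compact null set containing $0$ and a point at least $u_*>0$. Suppose that $\sum_{\text{gaps}}(\text{length})^{\nu_0}<\infty$ for some $\nu_0<1/p$. For every $\Gamma$, there are a convex piecewise linear $\phi\ge0$ and a polygonal path $y$ on $[0,Z]$, with $y(0)=0$, such that:

1. the corners of $y$ occur at right ends of gaps;
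2. for $u\in\mathcal S$, the function $\phi$ is affine near $y(u)$, with gradient $-y'(u+)$;
3. $\phi(y(u))>\Gamma\phi(0)$ for all $u\in\mathcal S$ with $u\ge u_*$.

*Proof.* Choose an integer $h\ge12$ so large that the exponent $\nu$ in Lemma 1, for $\chi=(1-4/h)^{-1}$, exceeds $\nu_0$. Constants below depend only on $h$.

Let $\iota>0$ be small. From each gap of length at least $2\iota$, remove the initial part of length $\iota$, and call the remainder a *jump*.

Suppose first that two gaps begin before $u_*$. Take their jumps as the first and last *checkpoints*. For a checkpoint of length $b$, at distance $x$ after the preceding checkpoint, define
$$\ell=\min\{x,\ C_0\iota^\theta b^{1-\theta}\},\qquad\omega=3(\sqrt{\ell b}+h\ell),\qquad\psi(x,b)=\chi(x+\omega).$$
Here $\theta=2^{-h}$, and $C_0$ is fixed below. Independently of $C_0$,
$$x\le\psi(x,b)\le C(x+\sqrt{xb}).\tag{10}$$
Choose the intermediate checkpoints among the jumps so as to maximize $\prod b/\psi(x,b)$.

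*This product tends to infinity as $\iota\to0$.* Apply Lemma 1 to the intermediate jumps. Let each $a_j$ be the distance between two consecutive jumps, plus $C\iota^{\theta/2}b^{1-\theta/2}$, where $b$ is the length of the later jump. The added term bounds $\omega$. Since $\mathcal S$ is null,
$$\sum_ja_j^\nu\le\sum_{\text{gaps shorter than }2\iota}(\text{length})^\nu+C\sum_{\text{jumps}}(\iota/b)^{\theta\nu/2}b^\nu .$$
This tends to zero by dominated convergence. The last checkpoint has length bounded below, so the claim follows.

*Choice of corners.* Let $[T,T+b]$ be a checkpoint with $\ell<x$. Consider a skipped jump of length $b'$ after the preceding checkpoint, ending at distance $x'$ before $T$. Inserting it cannot increase the product, so (10) gives $b'\le C(x'+\sqrt{x'b})$.

Put $\ell_{h+1}=\iota$. Given $\ell_{i+1}$, move left from $T-3h^2\ell_{i+1}$ across the gap containing that point, if there is one. Since $\mathcal S$ is null, a right end of a gap lies within a further distance $\iota$. Call it $T-\ell_i$. Then
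$$3h^2\ell_{i+1}\le\ell_i\le C(\ell_{i+1}+\sqrt{\ell_{i+1}b}).$$
Iterating $h$ times gives $\ell_1\le C_0\iota^\theta b^{1-\theta}=\ell$ for a suitable $C_0$. In particular, all these points lie after the preceding checkpoint.

*One block.* A block runs from the end of one checkpoint to the end of the next. It uses two coordinates $(X,W)$ and starts at $(D,0)$, with $D>0$. Put
$$v=\frac D{x+\omega},\qquad\varrho=1-\frac3{h^2},\qquad\cos\Theta=\min\{1/h,\sqrt{\ell/b}\},$$
$$G_i=v\varrho^i\big(\cos(i\Theta/h),\,-\sin(i\Theta/h)\big),\qquad0\le i\le h.$$
If $\ell=x$, move with velocity $-G_h$ throughout. Otherwise start with velocity $-G_0$, and switch to $-G_i$ at $T-\ell_i$. Let $G(u)$ be the vector in use at $u$. For each $G_i$ used, let $\phi_i$ be the affine function with gradient $G_i$ that agrees with
$$E(u)=\int_u^T\|G\|^2$$
along its part of the path.

Along the path, $(E-\phi_i)'=\langle G_i-G,G\rangle$. We have
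$$\langle G_j-G_i,G_j\rangle\ge\frac{v^2}{h^2}\quad(j<i),\qquad\langle G_i-G_{i+1},G_{i+1}\rangle\ge\frac{v^2}{2h^2},$$
and always $\langle G_i-G_j,G_j\rangle\ge-v^2$. Together with $\ell_j\ge3h^2\ell_{j+1}$, these inequalities give $\phi_i\le E$ up to $T$. At points of $\mathcal S$ before part $i$, the inequality has a positive margin, because that part begins after a gap. Also $E\ge v^2\iota/2$ at the points of $\mathcal S$ up to $T$.

Lower each $\phi_i$ by $(h-i)\gamma$, for a sufficiently small $\gamma>0$. At each of these points of $\mathcal S$, the piece in use is now positive and strictly larger than the others.

We need three further facts.

- $X\ge0$ throughout the block, because $b\cos\Theta\le\omega$.
- Every piece is nonpositive on $\{X\le0,\ W=0\}$. It suffices to check the origin. There $\phi_0\le v^2x-vD\le0$, and for $i\ge1$,
$$\phi_i\le2v^2\ell-\tfrac34v^2\omega\cos\Theta\le0 .$$
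- Every piece is nonpositive on $\{X\le X(T),\ W\ge W(T)\}$, by the signs of its gradient.

*Joining the blocks.* The next block uses $W-W(T)$ as its first coordinate, together with a new second coordinate. Its initial value is
$$D'=v\varrho^hb\sin\Theta\ge Db/\psi(x,b).$$
By the three facts, the pieces of any block are nonpositive at the points of $\mathcal S$ belonging to other blocks.

If the first checkpoint is $[T_1,T_1+b_1]$, begin with the single piece $T_1-W$. This produces $D=b_1$. After the last checkpoint, use the single piece $DX/(2Z)$, whose value stays at least $D^2/(4Z)$. Let $\phi$ be the maximum of zero and all the pieces. Then $\phi(0)=T_1\le Z$, while the final $D$ tends to infinity as $\iota\to0$.

Finally, if only one gap begins before $u_*$, it begins at $0$. Use only the initial and final pieces. Then $\phi(0)=\iota\to0$, while $D$ stays bounded below. ∎

### 4.4 Proof of Proposition 4

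Suppose the proposition fails. Then there is a sequence of methods and certificates for which $s=M(k)\to\infty$, and either $q>p$ or $\mu s\to\infty$. Limits below refer to this sequence. Since $M(k)\le k^2$, also $k\to\infty$.

Choose an interval $I$ with at most $k$ elements, beginning at $\tau$, and an admissible $w$ on $I$ whose potential $e$ satisfies $\|e\|_B^2\ge s|w|/2$. Divide $A$ and the $\eta_j$ by $s$, and divide $\Lambda$ and $w$ by $|w|$. Now
$$|w|=1,\qquad\tfrac12\le\|e\|_B^2\le1.$$
The estimates (6)–(8) hold on $I$ with $\sigma=1$. For fixed $K$, split $I$ into $K$ nearly equal blocks. By the maximality of $k$, they hold on each block with
$$\sigma=\sigma_K:=(2/K)^q.$$

**Step 1: segments through long extrapolations are small.** Call a sequence of sets $X\subset I$ *thin* if
$$\sup\ \|V\|_B^2/\operatorname{mass}(V)\to0,$$
where the supremum is over segments in subsets of $X$, on subintervals of $I$.

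If $V,V'$ are segments of mass at most $\omega$, and $V'$ lies in a thin set, then uniformly
$$B(V',V)\le o(\omega).\tag{11}$$
To see this, split both segments over $K$ blocks. For $i<j$ we have $B(V_i',V_j)=0$, because $\Lambda^\top V_i'$ vanishes after block $i$ and $AV_j$ vanishes before block $j$. For $i>j$, the same observation and (4) give $B(V_i',V_j)\le o(\omega)$. By (9) and (6), the diagonal terms total at most $2K\sigma_K\omega$. Since $q>1$, letting $K$ grow proves (11).

**Lemma 6.** For every $r>0$, the set $\{t\in I:A_{ti}\ge r\text{ for some }i\ge t-2m\}$ is thin.

*Proof.* Let $X_j(r)$ consist of the times in this set for which at least $j$ indices $i\ge t-3m$ satisfy $A_{ti}\ge r$. We prove by downward induction on $j$ that $X_j(r)$ is thin for every $r$. For $j=3m+2$ it is empty.

Fix $r\le1$, and take $K$ large enough that $\sigma=\sigma_K<r/2$. Let $V$ be a segment of mass $\omega$ in $X\subset X_j(r)$, on an interval within one block. Let $u\ge V$ be the corresponding potential. Write
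$$(AV)_t=P_t+H_t+S_t.$$
Here $P_t$ collects the terms with $i<t-3m$. Among the remaining terms, $H_t$ collects those with $A_{ti}\ge r$, and $S_t$ collects the others.

If $t\in X$ and $S_t\ge\sigma^2$, then $t\in X_{j+1}(\sigma^2/(3m+1))$. This set is thin by induction. Run the record chain until it leaves $X\cap\{S\ge\sigma^2\}$. Let $w'$ be its distribution at that moment, restricted to $X$. This measure is admissible and has mass at most $\omega$. By (9), (11) and $AV\ge0$,
$$\|V\|_B^2\le o(\omega)+\sigma^2\omega+w'^\top(P+H).\tag{12}$$

Suppose that $t\in X$ and $P_t\ge x>0$. Some $i\ge t-2m$ has $A_{ti}\ge r$, and (1) gives $(Au)_i\ge x$. By (7) and (8),
$$w'\{P\ge x\}\le\min\Big\{\omega,\ \frac{16\sigma^4\omega}{r^2x^2}\Big\}.$$
Integration gives $w'^\top P\le8\sigma^2\omega/r$.

Next let $a=2^lr$, with $l\ge0$. By (7) and (8), the times $t$ having an entry $A_{ti}\ge a$ with $u_i\ge y$ have $w'$-mass at most $4\sigma^2\omega/(a^2y)$. Each $H_t$ has at most $3m+1$ terms. Grouping its entries into the ranges $[a,2a)$ gives
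$$w'^\top H\le(3m+1)\,\omega\sum_a2a\int_0^1\min\Big\{1,\frac{4\sigma^2}{a^2y}\Big\}dy\le C_{m,r}\,\omega\sigma^2\log(1/\sigma).$$

Insert both estimates into (12), and sum the seminorms over the $K$ blocks. Every segment in a subset of $X_j(r)$ then satisfies
$$\|V\|_B^2/\operatorname{mass}(V)\le C_{m,r}K^2\sigma_K^2\log(1/\sigma_K)+o(1).$$
The first term tends to zero as $K\to\infty$, because $q>1$. ∎

**Step 2: distant queries have vanishing capacity.** Define
$$Y=Ae,\qquad Z_t=\sum_{j<t}\eta_je_j,\qquad\rho_t=Y_t-Z_{t-2m}\ge0.$$
By Lemma 6, $X(r)=\{t\in I:\rho_t\ge r\}$ is thin for each $r>0$.

Start from the equilibrium measure of $X(r)$, of mass $\omega$, and let $V$ be the segment in $X(r/2)$. Since $Z$ is nondecreasing, $Y$ has fallen by at least $r/2$ when the record chain stops. By (9) and (5),
$$\omega r/2\le B(V,e)\le o(1)\sqrt\omega.$$
Thus $\operatorname{cap}_IX(r)\to0$.

Call $t\in I$ *bad* if the expected maximum of $\rho$ along the record chain from $t$ is at least $r$. If the bad set has capacity $\omega$, starting from its equilibrium measure gives
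$$r\omega\le\frac{r\omega}2+\int_{r/2}^\infty\operatorname{cap}_IX(x)\,dx.$$
The integrand is at most $4/x^2$ by (7), so the integral tends to zero. We may therefore let $r\to0$ slowly, with $r\ge2/s$, while the capacity of the bad set still tends to zero.

Let $t_*$ be the last time with $w([t_*,n))\ge1/128$. Call the times of $[\tau,t_*]$ that are not bad *good*. The time $\tau$ is good, and $Y_\tau\le1/s$. Applying (6) to the equilibrium potential of the bad set gives
$$\sum_{j<t_*-m,\ j\text{ bad}}\eta_j=o(1).\tag{13}$$
For good $t$, (1) gives
$$0\le Y_t-Z_{t'}<r\qquad(t-2m\le t'\le t-m).\tag{14}$$

Since $w^\top Y\le1$, we have $Z_{t_*-m}\le128$. Hence $Y_t\le129$ at good times. The other times eventually have $w$-mass at most $1/64$, so by (6) they contribute at most $1/4$ to $w^\top Y\ge1/2$. It follows that
$$w\{t\text{ good}:Y_t\ge1/8\}\ge1/1100.\tag{15}$$

Pass to a subsequence along which $\{Y_t:t\text{ good}\}$ converges in Hausdorff distance. Its limit $\mathcal S\subset[0,129]$ contains $0$ and a point at least $1/8$.

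**Step 3: the set $\mathcal S$ is small.** Fix $K$ and put $\sigma=\sigma_K$. Let $J=[a,b]$ be the intersection of one block with $[\tau,t_*-m)$.

Set $t_0=a$. Let $t_i'$ be the first time at which $\sum_{j=t_i}^{t_i'}\eta_je_j\ge5\sigma$, and put $t_{i+1}=t_i'+m+1$. Continue as long as $t_{i+1}\le b$. Let $u_i$ be the equilibrium potential on $J$ of the good times in $[t_i,b]$, and let $C_i$ be its mass.

At the times defining $u_1$ we have $Y\ge Z_a+5\sigma$. From any such time, the expected value of $Y$ when the record chain leaves $J$ is at most $Z_a+r$. Thus
$$4\sigma C_1\le B(u_1,e)\le2\sqrt{\sigma C_1},$$
and $C_1\le1/\sigma$.

Whenever $t_{i+1}$ is defined, (13) gives $Au_i\ge4\sigma$ at all times from $t_{i+1}$ on. By (7), $C_{i+1}\le C_i/4$. On the other hand, (5), applied with the restriction of $w$ to $[a,n)$, gives
$$4\sigma/128\le w^\top Au_i\le2\sqrt{\sigma C_i}.$$
So $C_i\ge\sigma/4096$, and the construction stops after $O(\log K)$ rounds.

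The values $Z_t$ with $t\le t_*-m$ are therefore covered by $O(K\log K)$ intervals of length $O(K^{-q})$. By (14), so is $\mathcal S$. This holds for every large $K$. Hence $\mathcal S$ is null, and
$$\sum_{\text{gaps of }\mathcal S}(\text{length})^{\nu_0}<\infty\qquad\text{for every }\nu_0>1/q.\tag{16}$$

**Step 4: the case $\mu s\to\infty$.** Since $\mathcal S$ is null, it has a gap beginning before $1/10$. Let $b>0$ be its length.

Run the full chain from $w$ until it is killed. It hits the bad set with probability $o(1)$. By (15), with probability at least $1/2000$ it starts at a good time with $Y\ge1/8$ and avoids the bad set.

The value of $Y$ is zero at killing. At good times it is within $o(1)$ of $\mathcal S$. After $t_*$ it is at least $Z_{t_*-m}\ge\max\mathcal S-o(1)$. Each such path must therefore contain a transition that changes $Y$ by at least $b/2$.

The expected number of transitions from $j$ to $i$ is $e_j\lambda_{ji}\le\lambda_{ji}$. In our normalization, (2) yields
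$$\frac{b^2}{8000}\le\sum_{j,i}\lambda_{ji}(Y_j-Y_i)^2\le\frac4{\mu s}\to0,$$
a contradiction.

**Step 5: the case $q>p$.** By (16), Lemma 5 applies with $u_*=1/10$ and $\Gamma=2000$. Let $\phi$ and $y(\cdot)$ be the resulting function and path. Set $\hat y_t=0$ before $\tau$. For $t\ge\tau$, define successively
$$\hat y_t=-\sum_{j\le t}A_{tj}e_jG_j,\qquad G_t\in\partial\phi(\hat y_t).$$
Each equation is a proximal step, so it has a solution. The $G_t$ are uniformly bounded, because $\phi$ is Lipschitz.

We claim that, uniformly over good times,
$$\hat y_t=y(Y_t)+o(1).\tag{17}$$
Let $0=v_0<v_1<\cdots$ be the starting parameters of the finitely many straight parts of $y$. Assign each good time $t$ to the part containing the point of $\mathcal S$ nearest to $Y_t$.

Different parts are separated by fixed gaps. By (14), their good times occur in increasing order and are more than $m$ steps apart. Also by (14), the first good time of part $i$ has $Y_t=v_i+o(1)$. With (13), this shows that the good times of each completed part $i$ have total weight
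$$\sum\eta_je_j=v_{i+1}-v_i+o(1).$$

Now use induction over good times, assuming that each earlier good $G_j$ is the gradient of its part. The coefficients in $\hat y_t$ sum to $Y_t$. Those with $j\ge t-2m$ sum to less than $r$, and the remaining bad ones sum to $o(1)$. This proves (17) at $t$, with an error bound independent of $t$. Property 2 of Lemma 5 and compactness then force $G_t$ to be the gradient of its part. The induction is complete.

Write $\Phi_t=\phi(\hat y_t)-\phi(0)$. Convexity gives $\langle G_j,(\Lambda\hat y)_j\rangle\ge(\Lambda\Phi)_j$. Multiply by $e_j$ and sum:
$$w^\top\Phi=e^\top\Lambda\Phi\le\sum_je_j\langle G_j,(\Lambda\hat y)_j\rangle\le0.$$
The last inequality is (2), applied to each coordinate of $(e_jG_j)_j$. Thus
$$\sum_tw_t\phi(\hat y_t)\le\phi(0).$$
But $\phi\ge0$, and (15), (17) and property 3 of Lemma 5 make the left side strictly larger than $\phi(0)$. This contradiction proves Proposition 4. ∎

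### 4.5 Gradient Descent without Extrapolation

**Theorem 7.** Under Assumption 1, with $N=L\Delta/\epsilon^2\ge1$, GD with a predetermined positive schedule queries an $\epsilon$-stationary point within $O(T_*)$ steps.

**Remark.** The schedule is a slightly shortened silver schedule. The shortening creates enough slack to absorb negative curvature.

*Proof.* Take $L=1$. Increasing $\mu$ if necessary, assume $\kappa\le N$. For bounded $\kappa$, unit steps suffice, so let $\kappa$ be large. Put
$$y_i=x_i-g_i,\qquad\phi_i=f(x_i)-\tfrac12\|g_i\|^2\ge\inf f,\qquad\ell_i(y)=\phi_i+\langle g_i,y-y_i\rangle.$$
The standard smooth convex inequality for $f+\frac\mu2\|\cdot\|^2$ gives
$$\phi_i\ge\ell_j(y_i)-\tfrac\mu2\|y_i-y_j\|^2.\tag{18}$$

Consider a block of steps $\eta_i$ with sum $s$, starting at $z$. Let its last index be $l$, with $\eta_l=1$, so that it ends at $y_l$. Define $\Phi$ and $W$ by
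$$\sum_i\eta_i\ell_i(y)+\tfrac12\|y-z\|^2=\Phi+\tfrac12\|y-y_l\|^2,\qquad W=\frac1s\sum_i\eta_i\|y_i-y_l\|^2.$$
We maintain the inequality
$$\Phi\ge s\phi_l+\tfrac{1-\delta}2s^2\|g_l\|^2+\tfrac\delta{50}W.\tag{19}$$
It holds for a single unit step.

Suppose a block satisfies (19), where $\delta$ and $\mu s/\delta$ are below small absolute constants. Join two copies, adding $bs$ to the last step of the first, with
$$b=(\sqrt2-1)(1-2\delta/5).$$
Let $a,l$ be their last indices, and put $u=y_l-y_a$ and $G=sg_a$. Then
$$\Phi=\Phi_1+\Phi_2+bs\phi_a-\tfrac12b^2\|G\|^2.$$
Up to errors $O(\mu s)(W_2+\|u\|^2)$, (18) gives
$$s\phi_a\ge\Phi_2+\tfrac12\|u\|^2-\tfrac12b^2\|G\|^2,\qquad s\phi_l\ge\Phi_2-\tfrac12\|u+bG\|^2,\qquad s\phi_l\ge s\phi_a+\langle G,u\rangle.$$
Combine these with weights $c_1$, $c_2$ and $bc_2$, where
$$c_2=(1+\sqrt2)(1-3\delta/5),\qquad c_1=1+b+bc_2,\qquad C=1+c_1+c_2.$$
Using (19) for both copies, we obtain, up to the same errors,
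$$\Phi\ge(2+b)s\phi_l+\tfrac{1-\delta-b^2C}2\|G\|^2+\tfrac{c_1-c_2}2\|u\|^2+\tfrac{(1-\delta)C}2s^2\|g_l\|^2+\tfrac\delta{50}(W_1+CW_2).$$
Expansion at $\delta=0$ gives, for small $\delta$,
$$1-\delta-b^2C\ge0,\qquad c_1-c_2\ge\delta/4,\qquad(1-\delta)C\ge(1-\tfrac32\delta)(2+b)^2.$$
Also $C>5$, and Young's inequality gives $\frac32W\le W_1+W_2+3\|u\|^2$. The remaining slack absorbs the errors. So the joined block satisfies (19) with $\frac32\delta$ in place of $\delta$.

Fix a small $\delta_*$ and a much smaller constant $c$. Let $K$ be maximal with $(1+\sqrt2)^K\le c\kappa$, and use $\delta_j=\delta_*(2/3)^{K-j}$ at level $j$. Both smallness conditions hold at every level. Since $\sum_j\delta_j\le3\delta_*$, the final block has $2^K=O(\kappa^{1/p})$ steps and sum $s=\Theta(\kappa)$.

After one initial unit step, repeat this block. Each repetition starts at the previous endpoint $z=y_a$. Summing (18) at $y_a$ and using (19) gives
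$$\phi_l\le\phi_a-\tfrac s4\|g_l\|^2.$$
The total decrease is at most $\Delta$. Hence $O(N/\kappa)$ repetitions suffice, for a total of $O(T_*)$ steps. ∎

## 5 Conclusions

Extrapolation along a fixed number of recent gradients has the same optimal exponent as GD, for both weakly convex and convex minimization. This holds however the nonnegative step sizes and extrapolation lengths are scheduled. In particular, no such method reaches the accelerated rate.

The result leaves room for constant or subpolynomial gains, and for larger gains on particular objectives. It does not cover adaptive schedules, or methods that give a past gradient a negative total weight.
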